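# Limits of Skeleton Regression: Edges Do Not Improve the Rate Around a Noisy Closed Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skeleton regression projects each covariate onto the edge between its two nearest knots and fits a regression function on the resulting graph. We determine the best risk that such a procedure can have. Suppose that the covariates fill a tube of fixed radius around a smooth closed $d$-dimensional manifold, with density bounded above and below. Suppose also that the regression function is a $\beta$-Hölder function, $\beta\le1$, of the nearest point on the manifold. Over all skeletons with $k$ knots, including those chosen from the responses, and all regression methods on them, the minimax squared error from $n$ observations is of order $n^{-2\beta/(2\beta+d)}+k^{-2\beta/d}$. A skeleton with no edges attains this rate. For simplices of dimension $r\le d$ we prove the lower bound with second term $k^{-2\beta/(d+1-r)}$, and we show that it is sharp for hypersurfaces. The proofs rest on a sparsity theorem: in a fixed dimension, and for arbitrary knots, $O(k)$ of the two-nearest-knot regions cover 99% of a convex body. Three examples show that edges can improve the rate if the manifold is flat, if the covariate noise is absent, or if the projection rule is changed.

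## 1 Introduction

Covariates in a large ambient space often lie around a manifold of low dimension. When they lie exactly on it, nearest-neighbor and local linear regressors converge at rates governed by the intrinsic dimension (Kpotufe, 2011; Cheng and Wu, 2013). A common model for covariates off the manifold lets the regression function depend only on the nearest point of the manifold. Cloninger and Klock (2021) give approximation rates for neural networks in this model. Wu and Maggioni (2024, 2026) and Saidi and Kuchibhotla (2026) give risk bounds for particular estimators when the curve or manifold is unknown.

Wei and Chen (2023) propose to summarize such covariates by a graph called the *skeleton*. Each covariate is projected onto the edge joining its two nearest knots, and a smoother is fitted on the graph. For a fixed skeleton, they prove that kernel smoothing estimates the *projected* regression function at a one-dimensional rate. They leave the error caused by the projection to future work. They also conjecture that the right number of knots depends on the intrinsic dimension, and they ask whether higher-dimensional simplices would predict better.

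Existing approximation theory does not answer these questions. Quantization by $k$ points has resolution $k^{-1/d}$ (Graf and Luschgy, 2000), and there are analogous results for networks of bounded length (Mosconi and Tilli, 2005). A skeleton, however, has no length constraint. It may have of order $k^2$ edges, and each edge records a real number without rounding. Linear bounds on the number of Delaunay edges are known for random knots (Dwyer, 1991), and subquadratic bounds for knots of small spread in $\mathbb R^3$ (Erickson, 2005), but neither covers knots optimized for prediction. The same regions occur in mixture-of-experts routing, where Su et al. (2026) measure expressivity by counting them. We know of no earlier lower bound that holds for all skeletons.

The main goal of this work is to find the limit of the whole framework. We consider a smooth closed $d$-dimensional manifold, covariate noise of a fixed size, and Hölder smoothness $\beta\le1$. The minimax risk of skeleton estimators with $k$ knots is then
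$$n^{-2\beta/(2\beta+d)}+k^{-2\beta/d}$$
up to constants. Averaging the responses over Voronoi cells already achieves this, so edges can improve only the constant. In particular, order $n^{d/(2\beta+d)}$ knots are necessary and sufficient for the optimal rate.

Two effects combine to give this result. First, almost all of the probability falls on $O(k)$ edges, wherever the knots are placed. Second, the coordinate along an edge has parallel level sets, whereas the normal spaces of a curved manifold turn. In the presence of noise, this mismatch cancels the dimension that an edge should gain.

*Outline.* Section 2 sets up the model and the class of estimators. Section 3 proves the sparsity theorem. Section 4 gives the projection error and the minimax risk. Section 5 presents three settings in which edges do help, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Skeleton Regression Framework

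### 2.1 Data Model

We observe $n$ independent copies of $(X,Y)\in\mathbb R^D\times\mathbb R$ and make the following assumptions.

- **A1** $M\subset\mathbb R^D$ is a compact $C^\infty$ submanifold without boundary, of dimension $1\le d<D$. Its reach is $\tau>0$, and $\pi$ is the nearest-point map onto $M$.
- **A2** For some fixed $0<\sigma<\tau$, the law $P$ of $X$ is supported on the tube $\mathcal X=\{x:\operatorname{dist}(x,M)\le\sigma\}$. It has a Lebesgue density there that is bounded above and bounded away from zero.
- **A3** $Y=f(\pi(X))+U$, where $U\sim N(0,1)$ is independent of $X$. For some $0<\beta\le1$, the function $f$ belongs to
$$\mathcal F_\beta=\{f:M\to[-1,1]\ :\ |f(y)-f(y')|\le|y-y'|^\beta\}.$$

We write $|\cdot|$ for Euclidean length and for volume, $\|\cdot\|$ for the $L^2(P)$ norm, and $P_F$ for orthogonal projection onto $F$. Constants $c,C>0$ may depend on $M$, $P$, $\beta$ and the dimensions. They never depend on $n$, $k$, $f$ or the knots. Estimators may use $M$ and $P$.

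### 2.2 Data Projection

Take distinct knots $V_1,\dots,V_k\in\mathbb R^D$. Let $I_1(x),I_2(x),\dots$ list them in order of distance from $x$, with ties broken by index. The projection $\Pi(x)$ of Wei and Chen is the nearest point of the segment $[V_{I_1},V_{I_2}]$ if that segment is an edge, and is $V_{I_1}$ otherwise. A projected point carries the label of its edge. Connecting the two nearest knots goes back to Martinetz and Schulten (1994); see also de Silva and Carlsson (2004).

We let the regression method see slightly more than $\Pi(x)$. For $r\ge1$ and $k\ge r+1$, define
$$\Gamma_r(x)=\big(I_1(x),\dots,I_{r+1}(x),\ P_{F(x)}x\big),\qquad F(x)=\operatorname{aff}\{V_{I_1(x)},\dots,V_{I_{r+1}(x)}\}.$$
For every choice of edges, $\Pi$ is a function of $\Gamma_1$. Similarly, $\Gamma_r$ determines the projection onto any face of the simplex spanned by the $r+1$ nearest knots.

### 2.3 Skeleton Estimators

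Let $\mathcal G_{k,r}$ be the set of functions $g\circ\Gamma_r$, where $g$ is any measurable function and $\Gamma_r$ comes from any set of at most $k$ knots. Remote knots can be added if there are fewer than $r+1$.

A *skeleton estimator* is an estimator with values in $\mathcal G_{k,r}$. Its knots may lie anywhere and may depend on the whole sample. The kernel, nearest-neighbor and spline estimators of Wei and Chen all take values in $\mathcal G_{k,1}$. We study the projection error and the minimax risk
$$\mathcal A(k,r)=\sup_{f\in\mathcal F_\beta}\ \inf_{G\in\mathcal G_{k,r}}\|G-f\circ\pi\|^2,\qquad \mathcal R(n,k,r)=\inf_{\hat m}\ \sup_{f\in\mathcal F_\beta}\mathbb E\|\hat m-f\circ\pi\|^2,$$
where $\hat m$ ranges over skeleton estimators. Clearly $\mathcal R\ge\mathcal A$.

## 3 Sparsity of the Nearest-Knot Regions

Ordering knots by distance is the same as ordering the affine functions $\langle V_j,x\rangle-|V_j|^2/2$. We therefore work with arbitrary distinct affine functions $a_1,\dots,a_k$ on a convex body $Q\subset\mathbb R^e$. The *region* of an ordered tuple $(j_1,\dots,j_r,\ell)$ is the convex set
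$$\{x\in Q:\ a_{j_1}(x)>\dots>a_{j_r}(x)>a_\ell(x)>a_i(x)\text{ for all other }i\}.$$
The regions partition $Q$ up to a null set.

**Theorem 1 (Sparsity).** *Let $e\ge2$, $r\ge1$, $k\ge r+1$ and $0<\varepsilon<1$. There are at most*
$$C_{e,r}\,k\,\varepsilon^{-r(e-1)/2}$$
*regions whose union has volume at least $(1-\varepsilon)|Q|$. The constant depends only on $e$ and $r$.*

We use one classical fact. A *cap* of a convex body $K\subset\mathbb R^e$ is its intersection with a half-space. The *wet part* $K(t)$ is the union of all caps of volume at most $t|K|$. Then
$$|K(t)|\le C_e\,t^{2/(e+1)}|K|,\qquad 0<t\le1, \tag{1}$$
with $C_e\ge1$ depending only on $e$ (Bárány and Larman, 1988, using Groemer, 1974; see the survey of Bárány, 2008).

*Proof.* Let $A_\ell$ be the set of $x\in Q$ at which at most $r$ indices $j$ satisfy $a_j(x)>a_\ell(x)$. Let $K_\ell$ be its convex hull, and put $b=(e+1)r$.

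By Carathéodory's theorem, each $x\in K_\ell$ is a convex combination of $e+1$ points of $A_\ell$. If $a_j(x)>a_\ell(x)$, then the same inequality holds at one of these points. So at most $b$ functions exceed $a_\ell$ at any point of $K_\ell$. This has two consequences.

1. Apart from ties, a point lies in at most $b+1$ of the sets $K_\ell$. Hence $\sum_\ell|K_\ell|\le(b+1)|Q|$.
2. For fixed $\ell$, a point lies in at most $b$ of the caps $H_{j\ell}=K_\ell\cap\{a_j>a_\ell\}$.

Ignore those $\ell$ with $|K_\ell|=0$. The caps $H_{j\ell}$ with $|H_{j\ell}|/|K_\ell|\in(u/2,u]$ all lie in $K_\ell(u)$. By (1) and the second consequence, there are at most $2bC_eu^{-(e-1)/(e+1)}$ of them.

Fix $t\in(0,1)$, and call $H_{j\ell}$ *large* if $|H_{j\ell}|>t|K_\ell|$. Summing over dyadic $u>t$ shows that each $\ell$ has at most $Ct^{-(e-1)/(e+1)}$ large caps.

Keep the region of $(j_1,\dots,j_r,\ell)$ when all the caps $H_{j_1\ell},\dots,H_{j_r\ell}$ are large. This keeps at most $Ckt^{-r(e-1)/(e+1)}$ regions. Every region is contained in each of its $r$ caps, so a discarded region with last index $\ell$ lies in $K_\ell(t)$. By (1) and the first consequence, the discarded volume is at most $C_e(b+1)t^{2/(e+1)}|Q|$. Choose $t$ to make this equal to $\varepsilon|Q|$. ∎

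The Carathéodory step is a standard device in work on shallow cuttings (Matoušek, 1992). Counting caps by volume belongs to the cap-covering method of Bárány and Larman (1988) and Brönnimann, Chazelle and Pach (1993). The point here is that the two together give a bound linear in $k$ with no condition on the knots.

For graphs, Theorem 1 says that $O(k\varepsilon^{-(e-1)/2})$ edges receive all but a fraction $\varepsilon$ of the volume. A version of the classical example with knots on two skew lines shows that this exponent cannot be lowered by more than $1/2$.

**Proposition 2.** *Let $e\ge3$ and $r=1$. There are a box $Q\subset\mathbb R^e$ and a constant $c>0$ with the following property. For all integers $k_1\ge1$ and $k_2\ge k_1^{e-2}$, there is a set of $k=k_1^{e-2}+k_2$ knots for which covering all but a fraction $ck_1^{-2}$ of $Q$ takes at least $k\,k_1^{e-2}/4$ regions.*

The proof is in Appendix A.6.

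## 4 Minimax Rates for Skeleton Regression

### 4.1 Lower Bound on the Projection Error

**Theorem 3 (Projection Error).** *Assume A1–A3 and let $1\le r\le d$. For every $k\ge r+1$ there is a function $f\in\mathcal F_\beta$ such that*
$$\|G-f\circ\pi\|^2\ge c\,k^{-2\beta/(d+1-r)}\qquad\text{for all }G\in\mathcal G_{k,r}.$$

The proof is in Appendices A.1–A.4. One explicit function defeats all skeletons with $k$ knots at once, so even complete knowledge of $f$ does not help in placing the knots. The following consequence covers smoother functions.

**Corollary 4 (Saturation).** *Assume A1–A2 and let $1\le r\le d$. Every set of $k\ge r+1$ knots satisfies*
$$\mathbb E\,\big|\pi(X)-\mathbb E[\pi(X)\mid\Gamma_r(X)]\big|^2\ge c\,k^{-2/(d+1-r)}.$$

*Proof.* Take $f$ from Theorem 3 with $\beta=1$, and extend it to a 1-Lipschitz function on $\mathbb R^D$. Apply the theorem to $G=f(\mathbb E[\pi(X)\mid\Gamma_r])$. ∎

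Suppose that the knots are built from the covariates alone, as $k$-means knots are. Then, for $r=1$, the risk is at least $ck^{-2/d}$ for one of the $D$ coordinate functions on $M$. No smoothness assumption removes this term.

### 4.2 The Minimax Risk

**Theorem 5 (Minimax Rate).** *Assume A1–A3. For all $n\ge1$ and $k\ge2$,*
$$\mathcal A(k,1)\asymp k^{-2\beta/d},\qquad\mathcal R(n,k,1)\asymp n^{-2\beta/(2\beta+d)}+k^{-2\beta/d},$$
*and skeletons with no edges attain both upper bounds. For $2\le r\le d$ and $k\ge r+1$,*
$$\mathcal R(n,k,r)\ge c\big(n^{-2\beta/(2\beta+d)}+k^{-2\beta/(d+1-r)}\big).$$
*If $M$ lies in an affine subspace of dimension $d+1$, then this bound and the bound of Theorem 3 are attained up to constants.*

The proof is in Appendix A.5. For graphs, the optimal rate $n^{-2\beta/(2\beta+d)}$ is attainable exactly when $k\gtrsim n^{d/(2\beta+d)}$. In this model, that confirms the conjectured dependence on the intrinsic dimension. The default choice $k\approx\sqrt n$ of Wei and Chen permits the optimal rate only when $d\le2\beta$. For hypersurfaces of dimension at least two, triangles improve the projection error by a power of $k$, although edges do not.

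**Remark 1.** There is no conflict with the one-dimensional rates of Wei and Chen. Those concern a fixed skeleton and the target $\mathbb E[Y\mid\Pi(X)]$. Theorem 3 bounds the distance from that target to the true regression function.

**Remark 2.** The proof of Theorem 3 is local. It needs one interior point of $M$ at which some shape operator is invertible, and a density bounded below near that point. A closed manifold always has such a point, as does any curve that is not straight. A developable surface such as the Swiss roll does not.

## 5 Settings in Which Edges Help

The conclusion for graphs depends on the curvature, the noise and the projection rule. We remove each in turn. The proofs are in Appendix A.6.

### 5.1 Flat Manifolds

**Proposition 6.** *Let $M=[0,1]^d$ and $\mathcal X=[0,1]^d\times[-\sigma,\sigma]^{D-d}$. Let $\pi$ be the coordinate projection, and let $P$ have a density on $\mathcal X$ that is bounded away from zero. For $1\le r<d$,*
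$$\mathcal A(k,r)\asymp k^{-2\beta/(d-r)}.$$

For graphs, the rate is attained by a star with one central knot and long spokes, a form of gain–shape quantization (Sabin and Gray, 1984). Comparison with Theorem 5 shows that, for hypersurfaces, curvature and noise together cost exactly one dimension of the simplices.

### 5.2 Noiseless Covariates

**Proposition 7.** *For every odd $d\ge3$, there is a smoothly embedded $d$-sphere $M$ such that, for every distribution $P$ supported on $M$,*
$$\mathcal A(k,1)\le Ck^{-4\beta/(d+1)}.$$
*The bound is attained by a function of the projection $\Pi$ onto a complete graph.*

Here the exponent nearly doubles. By Theorem 3, noise of any fixed size around the same manifold destroys the gain.

### 5.3 Nearest-Point Projection

**Proposition 8.** *Assume A1–A3, with $M$ contained in an affine subspace of dimension $d+1$. Replace $\Pi$ by the map to the nearest point of the whole graph. Then some estimator on a graph with at most $k$ knots has risk at most*
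$$C\big(n^{-2\beta/(2\beta+d)}+k^{-4\beta/d}\big).$$

With this rule, $\sqrt n$ knots give the optimal rate in every dimension $d$. The price is a search over order $k^2$ edges. Using all lines between prototypes is the idea of the nearest feature line method (Li and Lu, 1999).

## 6 Conclusion

Under A1–A3, no placement of knots, choice of edges or smoother lets skeleton regression beat the rate of Voronoi averaging. Faster rates are available for hypersurfaces if one uses higher-dimensional simplices or a different projection. Several questions remain open.

- **Small noise.** Our constants depend on $\sigma$, and Proposition 7 shows that they must. Edges may give large gains at moderate $k$ when $\sigma$ is small. A rate that is sharp jointly in $k$ and $\sigma$ would quantify this.
- **Simplices in higher codimension.** For $r\ge2$ we match the lower bound only for hypersurfaces. Additional curved normal directions may reduce the benefit of simplices.
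- **The sparsity exponent.** For $r=1$ and $e\ge3$, the best exponent in Theorem 1 lies between $(e-2)/2$ and $(e-1)/2$. We have not determined it.

## Appendix A Proofs

### A.1 Local Geometry of the Nearest-Point Map

Let $p$ be a point of $M$ farthest from the origin. Put $\nu=-p/|p|$ and $T=T_pM\cong\mathbb R^d$. The vector $\nu$ is normal to $M$ at $p$; let $S$ be its shape operator.

Let $\gamma$ be a unit-speed geodesic through $p$ with velocity $u$. Since $|\gamma|^2$ is maximal at $p$, we have $\langle Su,u\rangle=\langle\nu,\gamma''(0)\rangle\ge\lambda:=1/|p|$. Define
$$E=T\oplus\mathbb R\nu,\qquad\theta(x)=P_T(\pi(x)-p),\qquad s(x,v)=|D\theta(x)v|.$$
The map $\pi$ is smooth near $M$, and $D\pi(p+t\nu)=(I-tS)^{-1}P_T$ for small $t$ (Leobacher and Steinicke, 2021). Hence
$$D\theta(p)=P_T,\qquad D^2\theta(p)[u,\nu]=Su\quad(u\in T).\tag{2}$$

**Lemma A.1.** *For each $\eta\in(0,1/2]$ there are a ball $B\subset\mathcal X$ centered at $p$, of diameter at most 1, and a constant $c_1>0$ such that the following hold for all $x,y\in B$ and all unit vectors $v\in E$.*

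*(a) If $x-y$ is parallel to $v$, then $|D\theta(y)v-D\theta(x)v|\le\eta\,s(x,v)$.*

*(b) If $|P_Tv|\ge1/2$, then $s(x,v)\ge1/4$.*

*(c) If $x-y\in E$, then $s(x,v)+s(y,v)\ge c_1|P_{v^\perp}(x-y)|$.*

*Proof.* We take $B=B(p,\rho)$ and shrink $\rho$ finitely many times. Write $B'=B(p,3\rho)$.

For $x\in B'$, the map $D\theta(x)$ is close to $P_T$. It is therefore onto $T$, with nonzero singular values at least $1/2$. Its kernel is the normal space at $\pi(x)$. Since $\theta$ is constant along normal segments, $D^2\theta(x)[w,w]=0$ for every $w$ in the kernel.

Write $v=w+v'$, with $w$ in the kernel and $v'$ orthogonal to it. Then $|v'|\le2s(x,v)$, and so
$$|D^2\theta(x)[v,v]|\le C\,s(x,v).$$
Along a line with direction $v$, Gronwall's inequality now gives $|D\theta(y)v-D\theta(x)v|\le(\exp(6C\rho)-1)\,s(x,v)$. For small $\rho$, this proves (a) on all of $B'$.

Next consider orthonormal pairs $(u,v)$ in $E$. If $P_Tv=0$, then $v=\pm\nu$ and $u\in T$, so (2) gives $|D^2\theta(p)[u,v]|\ge\lambda$. By compactness, there is $\alpha\in(0,1/2]$ such that $|D^2\theta(p)[u,v]|\ge\lambda/2$ whenever $|P_Tv|\le\alpha$. Shrink $\rho$ so that, in operator norm on $B'$,
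$$|D\theta(x)-P_T|\le\alpha/2,\qquad|D^2\theta(x)-D^2\theta(p)|\le\lambda/4.$$
The first inequality proves (b). It also proves (c) when $|P_Tv|>\alpha$, because then $s(x,v)\ge\alpha/2$ while $|x-y|\le1$.

Suppose finally that $|P_Tv|\le\alpha$. Write $x-y=av+u$ with $u\in E$ orthogonal to $v$, and put $z=y+av\in B'$. Then
$$|D\theta(x)v-D\theta(z)v|=\Big|\int_0^1D^2\theta(z+tu)[u,v]\,dt\Big|\ge\lambda|u|/4.$$
By (a), $s(z,v)\le2s(y,v)$. Hence $s(x,v)+s(y,v)\ge\lambda|u|/8$. ∎

### A.2 A Function That Oscillates Along Every Line

On $\mathbb R^d$, define
$$\psi(y)=\sum_{i=1}^d2^i\cos y_i.$$
This function is not constant on any segment $\{y+tu:0\le t\le1\}$ with $|u|=1$. If it were, analyticity would make it constant on the whole line. Let $i$ be the largest index with $u_i\ne0$. The $i$-th term has oscillation $2^{i+1}$ on the line, the earlier terms have total oscillation at most $2^{i+1}-4$, and the later terms are constant. This is a contradiction.

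By periodicity and compactness, there is $\kappa>0$ such that
$$\inf_{b\in\mathbb R}\int_0^1(\psi(y+tu)-b)^2dt\ge4\kappa^2\qquad\text{for all }y\text{ and all unit }u.\tag{3}$$
Fix $\eta=\min\{1/2,\kappa/\operatorname{Lip}\psi\}$ and take the corresponding ball $B$ from Lemma A.1. For $0<h\le1$, define
$$f_h(y)=c_0h^\beta\,\psi\big(P_T(y-p)/h\big),\qquad m_h=f_h\circ\pi=c_0h^\beta\psi(\theta/h).$$
Since $\psi$ is bounded and Lipschitz, it is $\beta$-Hölder. Thus $f_h\in\mathcal F_\beta$ for a small constant $c_0$ that does not depend on $h$.

**Lemma A.2.** *Let $J\subset B$ be a segment with unit direction $v\in E$. If $s(x,v)|J|\ge4h$ for some $x\in J$, then*
$$\int_J(m_h-b)^2\ge\tfrac12c_0^2\kappa^2h^{2\beta}|J|\qquad\text{for every }b\in\mathbb R.$$

*Proof.* By Lemma A.1(a), $s(y,v)\ge2h/|J|$ for all $y\in J$. Starting from one end of $J$, mark off consecutive pieces $[y,y+w]$ with $w=hv/s(y,v)$. Each piece has length at most $|J|/2$, so the pieces that fit cover at least half of $J$.

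On one piece, put $\gamma(t)=\theta(y+tw)/h$ for $0\le t\le1$. Then $|\gamma'(0)|=1$, and Lemma A.1(a) gives $|\gamma'(t)-\gamma'(0)|\le\eta$. Therefore $\psi(\gamma(t))$ differs from $\psi(\gamma(0)+t\gamma'(0))$ by at most $\kappa$. By (3) and the triangle inequality, the mean of $(m_h-b)^2$ over the piece is at least $c_0^2\kappa^2h^{2\beta}$. Sum over the pieces. ∎

### A.3 The Error on One Region

Put $q=d+1-r$, so that $1\le q\le d$. Volumes in this subsection are $(d+1)$-dimensional.

**Lemma A.3.** *There are constants $C_2,c_2>0$ with the following property. Let $K\subset B$ be a convex set with nonempty interior in a translate of $E$, and let $N\subset E$ be a subspace of dimension $q$. If $|K|\ge C_2h^q$, then*
$$\int_K(m_h-G)^2\ge c_2h^{2\beta}|K|$$
*for every measurable $G$ that is constant on each chord of $K$ parallel to $N$.*

*Proof.* By John's theorem, there are a point $x_0$ and an open centered ellipsoid $A\subset E$ with $x_0+A\subset K$ and $|K|\le(d+1)^{d+1}|A|$. Let $\ell_1\ge\dots\ge\ell_q$ be the semi-axes of $A\cap N$, with orthonormal directions $v_1,\dots,v_q$. Put $\ell_2=0$ if $q=1$.

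Let $L\le1$ be the largest semi-axis of the projection of $A$ onto $E\cap N^\perp$. This space has dimension $r\ge1$. The central section of $A$ is its largest section parallel to $N$, so
$$|K|\le C\ell_1\cdots\ell_q\,L^r\le C\,(\ell_1L)\,\ell_2\cdots\ell_q.$$
Taking $C_2$ large, we can ensure that
$$\ell_2\ge16h\qquad\text{or}\qquad\ell_1L\ge64h/c_1.$$
Through each point of $x_0+A/2$, the chord of $K$ with direction $v_i$ has length at least $\ell_i$.

We claim that there are a direction $v\in\{v_1,v_2\}$ and a set $Z\subset K$ with $|Z|\ge|A/4|/2$ such that, for every $x\in Z$, the chord $J$ through $x$ with direction $v$ satisfies $s(x,v)|J|\ge4h$.

*Case 1: $\ell_2\ge16h$.* Since $\langle v_1,\nu\rangle^2+\langle v_2,\nu\rangle^2\le1$, one of the two vectors satisfies $|P_Tv|\ge1/2$. By Lemma A.1(b), we may take $Z=x_0+A/2$.

*Case 2: $\ell_1L\ge64h/c_1$.* Take $v=v_1$ and
$$Z=\{x\in x_0+A/2:\ s(x,v)\ge c_1L/16\}.$$
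Choose $u\in A/4$ with $|P_{N^\perp}u|\ge L/8$. Since $v\in N$, we also have $|P_{v^\perp}u|\ge L/8$. For $x\in x_0+A/4$, both $x$ and $x+u$ lie in $x_0+A/2$. Lemma A.1(c) gives
$$s(x,v)+s(x+u,v)\ge c_1L/8,$$
so at least one of the two points is in $Z$. Thus $x_0+A/4\subset Z\cup(Z-u)$, which gives $|Z|\ge|A/4|/2$. On $Z$ we have $s(x,v)|J|\ge c_1L\ell_1/16\ge4h$. This proves the claim.

Apply Lemma A.2 to every chord with direction $v$ that meets $Z$. By Fubini's theorem, the integral is at least $\tfrac12c_0^2\kappa^2h^{2\beta}|Z|$. Finally, $|Z|\ge c|K|$. ∎

### A.4 Projection Error (Theorem 3)

Choose a cube $Q\subset p+E$ and a cube $Q'\subset E^\perp$ with $Q+Q'\subset B$. If $D=d+1$, then $Q'$ is a point. Fix any set of at most $k$ knots and any $G=g\circ\Gamma_r$.

Bisectors of distinct knots are null sets. So, for almost every $w\in Q'$, the knots define distinct affine functions on the slice $Q+w$. Apply Theorem 1 on this slice with $e=d+1$ and $\varepsilon=1/2$. It gives at most $C_3k$ regions that cover half of the slice.

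Choose $c_3\le1$ with $C_3C_2c_3^q\le|Q|/4$, and set
$$h=c_3k^{-1/q}.$$
This choice does not depend on the knots. Among the selected regions, those of volume less than $C_2h^q$ cover at most $|Q|/4$. The others therefore cover at least $|Q|/4$.

On one region, the indices $I_1,\dots,I_{r+1}$ are fixed. Hence $\Gamma_r$, and with it $G$, is constant in every direction orthogonal to the $r$ vectors $V_{I_i}-V_{I_1}$, $2\le i\le r+1$. These directions include a $q$-dimensional subspace of $E$. Lemma A.3 yields
$$\int_{Q+w}(m_h-G)^2\ge c_2h^{2\beta}|Q|/4.$$
Integrate over $w$ and use the lower bound on the density. This gives $\|m_h-G\|^2\ge ch^{2\beta}=c'k^{-2\beta/q}$. ∎

### A.5 Minimax Risk (Theorem 5)

**Lower bound.** In view of Theorem 3, only the term in $n$ remains. It is the classical rate of Stone (1982), and we recall the argument.

For small $h$, take of order $h^{-d}$ points $y_i\in M$ at mutual distance at least $2h$. Put $\phi_i(y)=(h-|y-y_i|)_+^\beta$. The sums $\sum_i\xi_i\phi_i$ with $\xi_i\in\{0,1\}$ belong to $\mathcal F_\beta$.

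By A2, $\pi(X)$ has a density on $M$ that is bounded above and below. Thus $\|\phi_i\circ\pi\|^2\asymp h^{2\beta+d}$. For $h=cn^{-1/(2\beta+d)}$, changing one $\xi_i$ changes the law of the sample by Kullback–Leibler divergence at most 1. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives risk at least $ch^{2\beta}$ for every estimator.

**Upper bounds.** Let $\mathcal Y_h$ be a maximal $h$-separated subset of $M$. It has at most $Ch^{-d}$ points.

**Lemma A.4.** *There is $h_0>0$ such that the following holds for $h\le h_0$. Let $\hat z:\mathcal X\to\mathbb R^D$ be measurable. Suppose that each $\hat z(x)$ is within distance $h$ of a point $z\in\mathcal X$ with $\pi(z)=\pi(x)$. Partition $\mathcal X$ according to the point of $\mathcal Y_h$ nearest to $\hat z(x)$.*

*Then each $f\circ\pi$ with $f\in\mathcal F_\beta$ oscillates by at most $Ch^\beta$ on each cell. Averaging the responses in each cell, with value zero in empty cells, has risk at most $C(h^{2\beta}+h^{-d}/n)$.*

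*Proof.* Put $\sigma'=(\sigma+\tau)/2$ and take $h_0\le\sigma'-\sigma$. We use two results of Federer (1959, Theorems 4.8 and 4.18). First, $\pi$ is Lipschitz on the $\sigma'$-tube. Second, $\operatorname{dist}(y'-y,T_yM)\le|y'-y|^2/(2\tau)$ for $y,y'\in M$.

Let $y=\pi(\hat z)$. For $y'\in M$, the second result gives
$$(1-\sigma'/\tau)|y'-y|^2\le|\hat z-y'|^2-|\hat z-y|^2\le(1+\sigma'/\tau)|y'-y|^2.$$
Some point of $\mathcal Y_h$ is within $h$ of $y$. Hence the point of $\mathcal Y_h$ nearest to $\hat z$ is within $Ch$ of $y$. By the first result, it is also within $Ch$ of $\pi(x)$. This bounds the oscillation.

Now consider a cell with probability $\mu$ and sample count $n_0$. Its contribution to the variance is $\mu\,\mathbb E[\mathbf 1(n_0>0)/n_0]\le2/n$. The event that it is empty contributes at most $\mu(1-\mu)^n\le1/n$. Sum over the cells and add the squared bias. ∎

**Lemma A.5.** *Let $F\subset\mathbb R^D$ be an affine subspace of dimension $e>r$, and let $K\subset F$ be bounded. For $0<h\le1$, there are at most $Ch^{-(e-r)}$ knots in $F$ with the following property. Whenever $P_Fx\in K$, the point $\hat z(x)=P_{F(x)}x$ lies in the simplex of the $r+1$ nearest knots and satisfies $|\hat z(x)-P_Fx|\le h$.*

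*Proof.* Since the knots will lie in $F$, we may replace $x$ by $P_Fx$. After rescaling, identify $F$ with $\mathbb R^{r-1}\times\mathbb R^{e-r+1}$ and assume that $K$ is in the unit ball.

Take $r$ *inner* knots in $\mathbb R^{r-1}\times\{0\}$, at distance $R=2(r-1)$ from the origin, forming a regular simplex. For $r\ge2$ this simplex has inradius 2, and for $r=1$ it is the origin. Take *outer* knots $(0,(R+3)u)$, where $u$ ranges over an $h$-net of the unit sphere in $\mathbb R^{e-r+1}$.

A point $x=(x',x'')$ of the unit ball is within $R+1$ of every inner knot and at least $R+2$ from every outer knot. Its $r$ nearest knots are thus the inner ones. The next is an outer knot whose $u$ maximizes $\langle u,x''\rangle$. Hence $\hat z(x)=(x',tu)$ with $t=\langle u,x''\rangle\in[0,1]$, and $|\hat z(x)-x|\le h$.

Finally, $|x'|/(1-t/(R+3))\le2$. So $\hat z(x)$ is a convex combination of the outer knot and a point of the inner simplex. ∎

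To finish, put $h=\max\{C'k^{-1/q},\,n^{-1/(2\beta+d)}\}$ with $C'$ large. If $h>h_0$, the zero estimator is good enough. Otherwise there are two cases.

- For $r=1$, use $\mathcal Y_h$ as the knots, with no edges. Apply Lemma A.4 with $\hat z(x)=x$. The resulting estimator depends only on $I_1(x)$.
- For $M\subset F$ with $\dim F=d+1$, we have $P_Fx\in\mathcal X$ and $\pi(P_Fx)=\pi(x)$. Use the knots of Lemma A.5 with $K=P_F\mathcal X$, and apply Lemma A.4.

In both cases there are at most $Ch^{-q}\le k$ knots, and the risk is at most $Ch^{2\beta}$. The bounds on $\mathcal A(k,r)$ follow from the oscillation estimate with $h=C'k^{-1/q}$. ∎

### A.6 The Examples (Propositions 2 and 6–8)

**Proof of Proposition 2.** Write $x=(x_1,x_2,x_3)\in Q=[0,1]^{e-2}\times[0,1]\times[-e,e]$. Use two families of knots:

- the points $(a,0,-1)$, where $a$ is the center of one of the $k_1^{e-2}$ equal subcubes of $[0,1]^{e-2}$;
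- the points $(0,b,1)$, where $b$ is the center of one of the $k_2$ equal subintervals of $[0,1]$.

Up to a common additive term, the squared distances from $x$ to these knots are
$$|x_1-a|^2\qquad\text{and}\qquad(x_2-b)^2+\zeta,\qquad\text{where }\zeta=|x_1|^2-x_2^2-4x_3.$$
Suppose that $|x_1-a|\le1/(4k_1)$, that $|x_2-b|<1/(2k_2)$, and that $k_1^2\zeta\in(1/16,5/16)$. Since $k_2\ge k_1$, every $a'\ne a$ satisfies
$$|x_1-a|^2<(x_2-b)^2+\zeta<\frac9{16k_1^2}\le|x_1-a'|^2.$$
So $x$ lies in the region of $(a,b)$. The change of variable from $x_3$ to $\zeta$ has constant Jacobian. Each of these $k_1^{e-2}k_2$ regions therefore has volume at least $c'k_1^{-e}k_2^{-1}$.

Omitting more than half of them leaves volume greater than $c'k_1^{-2}/2$ uncovered. Since $k_2\ge k/2$, the proposition follows. ∎

**Proof of Proposition 6.** For the upper bound, apply Lemma A.5 with $F=\mathbb R^d$ and $h\asymp k^{-1/(d-r)}$. Predict by evaluating a Hölder extension of $f$ at $\hat z(x)$.

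For the lower bound, repeat Appendices A.2–A.4 with $E=T=\mathbb R^d$, $\theta=\pi$ and $q=d-r$, using the slices $[0,1]^d\times\{w\}$. Now $s(x,v)=1$ for all unit $v\in E$, so Lemma A.2 holds for every segment of length at least $4h$ in a slice.

In Lemma A.3, the volume bound becomes $|K|\le C\ell_1^q$. Thus $|K|\ge C_2h^q$ forces $\ell_1\ge4h$, and we may take $v=v_1$ and $Z=x_0+A/2$. Appendix A.4 then applies with $e=d$. ∎

**Proof of Proposition 7.** Put $\ell=(d+1)/2$. Let $M$ be the image of the unit sphere of $\mathbb R^{2\ell}$ under
$$\Phi(z)=(z,\ zz^{\mathsf T},\ 0),$$
where matrices carry the Frobenius norm and the last coordinate is a scalar. Write $z=(z',z'')\in\mathbb R^\ell\times\mathbb R^\ell$ and $A_iz=z'+iz''$.

Fix $\alpha\in\mathbb R^\ell$ with $1,\alpha_1,\dots,\alpha_\ell$ linearly independent over $\mathbb Q$. For all $y',y''\in\mathbb R^\ell$, the sequence $y'+iy''-i^2\alpha$, $i\ge1$, is equidistributed modulo $\mathbb Z^\ell$ (Weyl, 1916). In particular, at least two of its terms are at distance less than $1/2$ from $\mathbb Z^\ell$. For two given indices, this is an open condition on $(y',y'')$, which ranges over a compact torus. So there is $i_0$ such that two such terms always occur among $1\le i\le i_0$.

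Let $0<h\le1$. For each $i\le i_0$ and each $b\in h(\mathbb Z^\ell+i^2\alpha)$ with $|b|\le i_0+2$, define the knot
$$V_{i,b}=\big(2A_i^{\mathsf T}b,\ -A_i^{\mathsf T}A_i,\ t_{i,b}\big).$$
Here $t_{i,b}\ge0$ is chosen so that $|V_{i,b}|^2=R+2|b|^2$, for one large constant $R$. There are at most $Ch^{-\ell}$ knots, and expanding the square gives
$$|\Phi(z)-V_{i,b}|^2=|\Phi(z)|^2+R+2|A_iz-b|^2.$$
Apply the choice of $i_0$ to $(y',y'')=z/h$. Since $|A_iz|\le i_0+1$, at least two knots satisfy $|A_iz-b|<h/2$. In particular the two nearest knots $V_{i,b}$ and $V_{i',b'}$ do.

Lattice points with the same index are at least $h$ apart, so $i\ne i'$. The map $z\mapsto(A_iz,A_{i'}z)$ is then invertible, with inverse bounded in terms of $i_0$. Hence the pair of knots determines $z$, and so $\Phi(z)$, to within $Ch$.

The two knots are at distance at least 1 from each other, and their squared distances from $\Phi(z)$ differ by less than $1/2$. Therefore $\Pi(\Phi(z))$ is interior to their edge and identifies the pair. Predicting one value of $f$ on each edge gives error at most $Ch^\beta$. Take $h\asymp k^{-1/\ell}$. ∎

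**Proof of Proposition 8.** Let $F$ be the subspace containing $M$. After a similarity, $F=\mathbb R^d\times\mathbb R$ and $P_F\mathcal X\subset[-1,1]^d\times[1/3,2/3]$. For an integer $N\ge1$, take the knots
$$(a,0),\quad a\in N^{-1}\mathbb Z^d\cap[-4,4]^d,\qquad\text{and}\qquad(b,1),\quad b\in N^{-2}\mathbb Z^d\cap[-1/N,1/N]^d.$$
Join every knot of the first kind to every knot of the second. There are at most $CN^d$ knots.

Given $(y,t)\in P_F\mathcal X$, choose $a$ with $|a-y/(1-t)|_\infty\le1/(2N)$. Then $(y-(1-t)a)/t$ lies in $[-1/N,1/N]^d$, so some $b$ is within $N^{-2}$ of it in each coordinate. The point $((1-t)a+tb,\ t)$ lies on an edge and is within $\sqrt d\,N^{-2}$ of $(y,t)$.

Consequently, the point $\hat z(x)$ of the graph nearest to $x$ is within $CN^{-2}$ of $P_Fx$. Take $N\asymp k^{1/d}$ and apply Lemma A.4 with $h=\max\{C'k^{-2/d},\,n^{-1/(2\beta+d)}\}$. If $h>h_0$, use the zero estimator. ∎
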